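# Hierarchies Determine the Price of Multi-group Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-group learner must compete with the best hypothesis on each of many overlapping groups. We determine the minimax rate of this problem in agnostic binary classification, for every collection of groups and up to universal constants. The usual term $\log|\mathcal G|$ is replaced by the logarithm of an *effective number of groups*, which depends on the mass $p$ of the group being evaluated. As $p\to0$, the cost of a learnable collection has order $1$, $\log\log(1/p)$ or $\log(1/p)$. Which case occurs depends only on the depth and width of the hierarchies that the collection contains. If guarantees are required only in expectation, deep hierarchies become free, but wide ones still cost $\log(1/p)$.

## 1. Introduction

A classifier with small average error can serve an important subpopulation badly. The multi-group model of Rothblum and Yona (2021) therefore asks for one predictor that, on every group $g$ in a collection $\mathcal G$, is nearly as accurate as the best hypothesis for $g$ in a class $\mathcal H$.

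A basic question about this model is how much the extra requirement costs. A learner concerned with a single group of $n_g$ examples can achieve excess risk $O(\sqrt{d/n_g})$, where $d$ is the VC dimension of $\mathcal H$. For finite classes, Tosh and Hsu (2022) serve all groups at the rate $\sqrt{\log(|\mathcal G||\mathcal H|)/n_g}$. Deng and Hsu (2024) showed that the structure of $\mathcal G$ can help: when the groups form a hierarchy, a simple decision tree achieves the same rate.

These rates are called near-optimal because they exceed the single-group rate only through $\log|\mathcal G|$. That term, however, is the entire cost in question, and it is blind to structure. It is the same for nested, disjoint and arbitrarily overlapping groups, and it is infinite for thresholds on a line.

We make two contributions. First, we find the correct replacement for $\log|\mathcal G|$, with upper and lower bounds that match for each individual collection. Second, we show that its growth is governed by hierarchical structure, even when the groups overlap arbitrarily. Multi-group learning achieves the single-group rate on all groups at once exactly when $\mathcal G$ does not contain arbitrarily large hierarchies.

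### 1.1 Summary of Results

Call two groups *separated* if their intersection has at most half the mass of the larger one. Let $N(p)$ be the largest number of pairwise separated groups of mass at least $p$ under any distribution. For groups of mass $p\le1/64$, the optimal excess risk at confidence $1-\delta$ is
$$
\Theta\left(\sqrt{\frac{d+\log N(p)+\log(1/\delta)}{np}}\right).
$$
The constants are universal, and Definition 2.1 makes the sense of optimality precise. One learner, which outputs a deterministic classifier, attains this rate for all $p$ and $\delta$ (Theorem 3.1). The lower bound holds for every $\mathcal G$ containing the whole space and every $\mathcal H$ containing a hypothesis and its negation (Theorem 4.1).

We then classify all collections by the hierarchies that appear when the groups are restricted to a subset of the domain. The table gives the growth, as $p\to0$, of the optimal numerator under the square root (Corollary 4.3).

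| Hierarchies in $\mathcal G$ | Example | All groups at once | Each group in expectation |
|---|---|---|---|
| Bounded width and depth | Complements of points | $1$ | $1$ |
| Bounded width, unbounded depth | Thresholds | $\log\log(1/p)$ | $1$ |
| Unbounded width, finite VC dimension | Intervals, dyadic cells | $\log(1/p)$ | $\log(1/p)$ |
| Infinite VC dimension | All sets | Not learnable | Not learnable |

When $\mathcal G$ is itself a hierarchy, we obtain explicit rates with universal constants under both criteria. For finite hierarchies, the MGL-Tree algorithm of Deng and Hsu attains the optimal simultaneous rate once its margins are changed (Corollary 3.2).

These results are statistical. We do not claim that our learner for overlapping groups is computationally efficient.

### 1.2 Related Work

**Multi-group learning.** For hierarchies and VC classes, Deng and Hsu (2024) obtain the rate $\sqrt{d\log(|\mathcal G|n/\delta)/n_g}$. They allow general bounded losses, while we treat the zero-one loss. Zhang, Hsu and Balakrishnan (2026) improve the rate of decision lists for overlapping groups. Balakrishnan et al. (2025) and Noarov and Roth (2026) obtain square-root rates, up to logarithms, with randomized and deterministic predictors respectively.

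The closest result is that of Okoroafor (2026), who determines the sample complexity of the mass-weighted excess risk up to polylogarithmic factors. That precision does not distinguish the first three rows of the table. Ardeshir et al. (2026) and Bergam, Deng and Hsu (2026a,b) focus on the group-realizable and transductive settings. The latter authors distinguish simultaneous from fixed-group guarantees, give a logarithmic lower bound for the realizable simultaneous problem, and use "price" for a related ratio of error rates.

**Localized empirical processes.** The factors $\log\log(1/p)$ for thresholds and $\log(1/p)$ for intervals are classical in the estimation of small probabilities (Alexander, 1987; Giné and Koltchinskii, 2006). Our parameter is related to local entropy (Zhivotovskiy and Hanneke, 2018) and shallow packings (Mustafa, 2016). Estimation bounds do not transfer directly to our problem, because a multi-group predictor may lie outside $\mathcal H$. Our width is a centered star number, and our bound on unions of small groups follows Hanneke and Yang (2015). The Ramsey argument in Appendix B follows Li et al. (2022).

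**Techniques.** Our algorithm draws on defensive forecasting (Vovk et al., 2005), loss outcome indistinguishability (Gopalan et al., 2023), the Prod update (Cesa-Bianchi et al., 2007) and online chaining (Cesa-Bianchi and Lugosi, 1999). Rounding with the help of labels at repeated inputs is an idea of Noarov and Roth (2026), also used by Okoroafor (2026). We give a version that loses no logarithm. The main lower bound uses spread families from the sunflower problem (Alweiss et al., 2021), analyzed as in Mossel et al. (2022). The lower bound in expectation adapts Lepski (1990) and Brown and Low (1996).

## 2. Problem Setup

### 2.1 Setting and notation

The input space $\mathcal X$ is countable, and labels lie in $\{\pm1\}$. Examples are drawn i.i.d. from a distribution $\mathcal D$ with marginal $P$ on $\mathcal X$. The class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ has finite VC dimension $d$.

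We identify groups with their indicators. The collection $\mathcal G$ contains $\mathcal X$ and, for convenience, $\emptyset$. Its VC dimension $v\ge1$ is finite unless we say otherwise. A *trace* of $\mathcal G$ on $Y\subseteq\mathcal X$ is a set $g\cap Y$ with $g\in\mathcal G$.

A predictor $f:\mathcal X\to[-1,1]$ outputs $+1$ with probability $(1+f(x))/2$. For $P(g)>0$, its conditional risk and excess risk are
$$
L(f\mid g)=\mathbb E\Big[\tfrac{1-yf(x)}2\,\Big|\,x\in g\Big],\qquad
\mathcal E(f\mid g)=L(f\mid g)-\inf_{h\in\mathcal H}L(h\mid g).
$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. The letter $C$ denotes a universal constant whose value may change.

### 2.2 Background on multi-group agnostic learning

**Definition 2.1 (Price).** Fix $n$, $\delta$ and $p$. The *simultaneous price* is the infimum of the numbers $t$ for which some learner, given $n$ examples from any $\mathcal D$, satisfies
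$$
\mathcal E(f\mid g)\le\sqrt{\frac{t}{nP(g)}}\qquad\text{for all } g\in\mathcal G\text{ with }P(g)\ge p
$$
with probability at least $1-\delta$. The *expected price* is defined by requiring instead that $\mathbb E\,\mathcal E(f\mid g)$ satisfy this bound for each such $g$.

For a single group, these prices have order $d+\ln(1/\delta)$ and $d$. The following quantity measures what additional groups cost.

**Definition 2.2 (Effective number of groups).** Groups $g,g'$ are *separated* under a distribution $Q$ if
$$Q(g\cap g')\le\tfrac12\max\{Q(g),Q(g')\}.$$
Let $N(p)$ be the largest size, over all $Q$, of a pairwise separated family of groups with masses at least $p$. Define the nonincreasing functions
$$
\Lambda(p)=1+\ln N(\min\{p,1/64\}),\qquad \psi(p)=d+\Lambda(p)+\ln(1/\delta).
$$

### 2.3 Hierarchical group structure

A *hierarchy* is a family of sets in which any two are nested or disjoint. A large hierarchy contains either many disjoint sets or a long chain, so we measure these two features separately.

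**Definition 2.3 (Width and depth).** The *width* $w$ of $\mathcal G$ is the supremum, over $Y\subseteq\mathcal X$, of the number of pairwise disjoint nonempty traces on $Y$. The *depth* $\ell$ is the corresponding supremum for strictly nested nonempty traces.

**Proposition 2.4.** As $p\to0$, with constants depending on $\mathcal G$, the function $\Lambda(p)$ has order

1. $1$, if $w<\infty$ and $\ell<\infty$;
2. $\ln\ln(1/p)$, if $w<\infty$ and $\ell=\infty$;
3. $\ln(1/p)$, if $w=\infty$.

If $\mathcal G$ is a hierarchy, then with universal constants,
$$
\Lambda(p)\asymp1+\ln\min\{w,1/p\}+\ln\min\{\ell,\log_2(2/p)\}.\tag{1}
$$

The proof is in Appendix B.

## 3. Algorithms for learning at the optimal rate

### 3.1 Algorithm: Chained Tests

**Theorem 3.1.** There is a learner that outputs a deterministic classifier $f$ with the following guarantee. For every $\mathcal D$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
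$$
\mathcal E(f\mid g)\lesssim\sqrt{\frac{\psi(P(g))}{nP(g)}}\qquad\text{for all }g\in\mathcal G\text{ with }P(g)>0 .
$$

The natural way to avoid a union bound over groups is chaining, which approximates a group by adding and subtracting smaller and smaller sets. The obstacle is that excess risk guarantees do not survive subtraction. We therefore chain a linear upper bound on the excess risk.

Encode a pair $(g,h)$ by the function $c=gh$, which takes values in $\{-1,0,1\}$. For $z\in[-1,1]$, put
$$\phi_c(x,z)=c(x)-|c(x)|z.$$
Then
$$
2P(g)\big(L(f\mid g)-L(h\mid g)\big)=\mathbb E[y\,\phi_{gh}(x,f(x))].\tag{2}
$$
A group has *scale* $j$ under $Q$ if $2^{-j-1}<Q(g)\le2^{-j}$. A scale is *occupied* if some group has it. The algorithm uses three samples of size $n$, which changes only the constant in the theorem.

**Algorithm 1 (Chained Tests).**

1. *Build nets.* Let $Q$ be the empirical marginal of the first sample. For each occupied scale $j$, let $\mathcal C_j$ consist of the functions $gh$ with $g$ of scale $j$. For each $i\ge0$, partition $\mathcal C_j$ by Lemma A.3, with $p=2^{-j}$ and $\varepsilon=2^{-i}$. Let $T_{j,i}$ contain one member of each part, and set $T_{j,-1}=\{0\}$.

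2. *Build tests.* For each $j$ and $i$, each $(c,c')\in T_{j,i}\times T_{j,i-1}$ and each integer $s\ge1$, form a test $e$ with $\phi_e=\phi_c-\phi_{c'}$ and
$$
a_e=d+\Lambda(2^{-j})+s,\qquad \eta_e=\sqrt{2^{j+i}a_e/n},\qquad \pi_e=\exp(-C_1(i+1)^2a_e).
$$
Here $C_1$ is a large universal constant. Retain the finitely many tests with $\eta_e\le1/2$, and initialize their weights to $\omega_e=\pi_e$.

3. *Process the second sample.* In round $t$, let $K_t(x,z)=\sum_e\omega_e\eta_e\phi_e(x,z)$. For every $x$, define a prediction $f_t(x)$ and a label forecast $b_t(x)$:
   - If $K_t(x,1)\ge0$, set $f_t(x)=b_t(x)=1$.
   - Otherwise, if $K_t(x,-1)\le0$, set $f_t(x)=b_t(x)=-1$.
   - Otherwise, let $f_t(x)\in(-1,1)$ be the root of the affine function $K_t(x,\cdot)$, and set $b_t(x)=0$.

   On receiving $(x_t,y_t)$, multiply each $\omega_e$ by $1+\eta_e\xi_{e,t}$, where
$$\xi_{e,t}=\tfrac14\big(y_t-b_t(x_t)\big)\,\phi_e(x_t,f_t(x_t)).$$
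   At the end, let $\bar f=\frac1n\sum_tf_t$.

4. *Round.* Take a $\mathrm{Poisson}(n/2)$ number of examples from the third sample, returning an arbitrary classifier if this number exceeds $n$. Suppose that $x$ appears $n_x$ times, with $B_x$ positive labels. Compute the randomized $p$-value
$$U_x=\Pr[B'>B_x]+\gamma_x\Pr[B'=B_x],$$
where the probabilities are over $B'\sim\mathrm{Bin}(n_x,1/2)$ and the $\gamma_x$ are independent and uniform on $[0,1]$. Set $f(x)=+1$ if $U_x\le(1+\bar f(x))/2$, and $f(x)=-1$ otherwise.

The nets exist because $N(p)$ controls the entropy of the groups of mass at most $p$ at every resolution, although it counts only coarse differences between groups. We prove this in Appendix A and prove the theorem in Appendix C.

### 3.2 Algorithm: MGL-Tree with optimal margins

For a finite hierarchy, a much simpler predictor suffices. MGL-Tree (Deng and Hsu, 2024) starts with an empirical risk minimizer at the root and visits the groups from the top down. A group $g$ switches to its own empirical risk minimizer if this improves its empirical risk by at least a margin $\epsilon_n(g)$. Otherwise it inherits its parent's hypothesis.

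**Corollary 3.2.** Let $\mathcal G$ be a finite hierarchy. Run MGL-Tree with $\epsilon_n(g)=C\sqrt{\psi(n_g/n)/n_g}$, taking $\epsilon_n(g)=\infty$ when $n_g=0$. With probability at least $1-\delta$, its output satisfies $\mathcal E(f\mid g)\le2\epsilon_n(g)$ for all $g$, as well as the bound of Theorem 3.1.

By (1), these margins can be computed up to a constant factor from the width and depth of the tree.

### 3.3 Algorithm: Decoupled Shells

Groups of very different sizes fail almost independently, so a simultaneous guarantee pays for the number of scales. A guarantee in expectation can avoid this cost.

**Theorem 3.3.** There is a learner such that, for every $\mathcal D$ and every group $g$ of mass $p>0$,
$$
\mathbb E\,\mathcal E(f\mid g)\lesssim\sqrt{\frac{d+\Lambda(p_w)}{np}},\qquad\text{where } p_w=\max\{p,(w+1)^{-2}\}.
$$

The learner builds a hierarchy of its own. The unions of all groups below successive mass thresholds form a chain, and bounded width keeps these unions small. Algorithm 1 is then run separately on the shells between consecutive unions. Appendix D contains the proofs of Corollary 3.2 and Theorem 3.3.

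## 4. Lower bounds

In this section $\mathcal H$ contains some $h_0$ and its negation. Some such assumption is necessary, since a class with one hypothesis requires no data. The bounds hold for all learners, including those that output randomized predictors. The proofs are in Appendix E.

### 4.1 All groups at once

**Theorem 4.1.** Let $p\le1/64$, $\delta\le1/100$ and $n\ge C\psi(p)/p$. For every learner there is a distribution under which, with probability greater than $\delta$, some group $g$ with $P(g)\ge p$ has
$$\mathcal E(f\mid g)\gtrsim\sqrt{\frac{\psi(p)}{nP(g)}}.$$

The difficulty is that a predictor outside $\mathcal H$ can offset its mistakes on one part of a group by beating $\mathcal H$ on another part. We need a group on which the data are uninformative almost everywhere. To find one, we extract a spread family from the separated groups. A sparse random set of uninformative inputs then nearly contains one of its members.

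### 4.2 Each group in expectation

The cost of width remains even when the group is fixed before the data are drawn. A learner that reacts to weak evidence in every small group makes false corrections, and these add up on the whole population.

**Theorem 4.2.** Let $2\le m\le w$ and $n\ge m\ln m$. For every learner there is a distribution under which at least one of the following holds:

1. $\mathbb E\,\mathcal E(f\mid\mathcal X)\gtrsim m^{1/4}\sqrt{(\ln m)/n}$.
2. A fixed group $g$ of mass $1/m$ has $\mathbb E\,\mathcal E(f\mid g)\gtrsim\sqrt{(\ln m)/(nP(g))}$.

Estimating the risks of $\mathcal H$ on a fixed group costs only $O(\sqrt{d/(nP(g))})$ in expectation. Under this criterion, multi-group learning is therefore strictly harder than estimation.

### 4.3 Classification of group collections

**Corollary 4.3.** Let $p$, $\delta$ and $n$ be as in Theorem 4.1.

1. For every $\mathcal G$ of finite VC dimension, the simultaneous price is $\asymp d+\ln N(p)+\ln(1/\delta)$.
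2. For every hierarchy, the expected price is $\asymp d+\ln\min\{w,1/p\}$.
3. For fixed $\mathcal G$, $\mathcal H$ and $\delta$, both prices have the orders shown in Section 1.1 as $p\to0$.

If $v=\infty$, then for every $n$, every learner has expected excess risk at least $1/4$ on a group of mass $1/2$ under some distribution.

## 5. Conclusion

The effective number of groups determines the minimax rate of multi-group classification for every collection. Hierarchies are the only source of unbounded price: depth costs $\log\log(1/p)$ for simultaneous guarantees, and width costs $\log(1/p)$ even in expectation. We have not determined the expected price of general overlapping collections up to universal constants. Attaining the optimal rates efficiently for such collections also remains open.

## A. Technical Lemmas

We use three standard results.

- **Haussler's bound** (Haussler, 1995). Under any distribution and for $\varepsilon\in(0,1]$, a class of VC dimension $v$ splits into at most $\exp(Cv\ln(e/\varepsilon))$ parts whose members pairwise disagree with probability at most $\varepsilon$.
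- **Dudley's bound** (Vershynin, 2018, Section 8.1). Consider a centered process with subgaussian increments in a metric with diameter $D$ and covering numbers $\mathcal N(\cdot)$. Put $J=\int_0^D\sqrt{\ln\mathcal N(\varepsilon)}\,d\varepsilon$. The supremum of the increments has mean $\lesssim J$, and is $\lesssim J+D\sqrt u$ with probability at least $1-2e^{-u}$.
- **Talagrand's inequality** (Bousquet, 2002). Let $Z$ be the largest deviation between empirical and true means over a class of $[-1,1]$-valued functions with second moments at most $\sigma^2$. Then $Z\lesssim\mathbb EZ+\sigma\sqrt{u/n}+u/n$ with probability at least $1-e^{-u}$.

We first note that
$$
v\lesssim\Lambda(p)\lesssim v\ln(e/p).\tag{3}
$$
The upper bound follows from Haussler's bound, because separated groups of mass at least $p$ disagree on mass at least $p/2$. For the lower bound, we may assume that $v$ is large. Two random $\lceil v/4\rceil$-subsets of a shattered set of size $v$ share more than half their points with probability $e^{-\Omega(v)}$. A union bound gives $e^{\Omega(v)}$ groups that are separated under the uniform distribution on that set.

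The next lemma underlies both the upper and the lower bounds. A *$(k,\kappa)$-spread system* consists of a finite set $Y\subseteq\mathcal X$, positive integer weights $\mu$ on $Y$, and a nonempty family $\mathcal F$ of traces on $Y$ such that:

- every $A\in\mathcal F$ satisfies $k\le\mu(A)\le16k$;
- a uniformly random $A\in\mathcal F$ satisfies $\Pr[T\subseteq A]\le\kappa^{-\mu(T)}$ for every $T\subseteq Y$.

In particular, each member has at most $2^{16k}$ subsets.

**Lemma A.1.** There is a universal $C_0$ with the following property. Let $p\le1/64$. Suppose that $M$ groups are pairwise separated under $Q$, that their masses lie in $[q,3q/2]$, and that $\ln M\ge C_0v\ln(e+p/q)$. Then there is a $(k,\kappa)$-spread system with
$$\mu(Y)\le k/p,\qquad k\ge1,\qquad\kappa\ge2^{200},\qquad k\ln\kappa=\tfrac1{64}\ln M.$$

*Proof.* *Sampling.* Draw $m=\lceil Kv/q\rceil$ points from $Q$, where $K\ge8$ is a large constant. Let $\mu(x)$ be the multiplicity of $x$. Put $k=mq/8$, so that $Kv/8\le k\le Kv/4$.

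Fix one of the $M$ groups, $g$. The sets $g\setminus g'$ with $g'\in\mathcal G$ lie inside $g$ and form a class of VC dimension at most $v$. Symmetrization and the bounds of Haussler and Dudley give
$$
\mathbb E\sup_{g'\in\mathcal G}\big|\mu(g\setminus g')-mQ(g\setminus g')\big|\le C\,\mathbb E\sqrt{v\mu(g)}\le C\sqrt{12vk}\le k/2
$$
for large $K$. By Markov's inequality, some outcome of the sample makes this supremum at most $k$ for at least $M/2$ of the groups.

Separation gives $Q(g\setminus g')\ge q/4$ for distinct members of the family. The traces of these $M/2$ groups on the sample therefore satisfy
$$\mu(A)\le16k,\qquad\mu(A\setminus A')\ge k\quad\text{for }A\ne A'.\tag{4}$$

*Thinning.* Keep each distinct sample point independently with probability $\eta=\min\{1,q/(32p)\}$. A given trace is kept entirely with probability at least $\eta^{16k}$. Conditionally on this event, the expected total weight kept is at most $16k+\eta m\le k/(2p)$.

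By Markov's inequality and averaging, some set $Y_0$ of weight at most $k/p$ contains at least $M\eta^{16k}/4$ of the traces. This number is at least $\sqrt M$ when $C_0$ is large.

*Removing a core.* Put $\kappa=M^{1/(64k)}$, which is at least $2^{200}$ when $C_0$ is large. For $T\subseteq Y_0$, let $\mathcal F_T$ consist of those traces inside $Y_0$ that contain $T$. Choose $T$ to maximize $|\mathcal F_T|\kappa^{\mu(T)}$.

Comparison with $T=\emptyset$ shows that $\mathcal F_T$ is nonempty, so $\mu(T)\le16k$ and $|\mathcal F_T|\ge\sqrt M\kappa^{-16k}=M^{1/4}>1$. Thus $T$ lies in two distinct traces, and (4) gives $\mu(A\setminus T)\ge k$ for every $A\in\mathcal F_T$.

Take $Y=Y_0\setminus T$ and $\mathcal F=\{A\setminus T:A\in\mathcal F_T\}$. For $T'\subseteq Y$, maximality gives $|\mathcal F_{T\cup T'}|\le\kappa^{-\mu(T')}|\mathcal F_T|$, as required. ∎

**Lemma A.2.** For all $p,q\in(0,1]$, we have $\Lambda(q)\lesssim\Lambda(p)\ln(e+p/q)$.

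*Proof.* By monotonicity we may assume $q<p\le1/64$. In a separated family with masses at least $q$, at most $N(p)$ groups have mass at least $p$. The others fall into $O(\ln(e+p/q))$ bands $[q',3q'/2]$ with $q'\ge q$. It suffices to bound $\ln M$, where $M$ is the size of one band.

If $\ln M<C_0v\ln(e+p/q)$, use (3). Otherwise, take the spread system from Lemma A.1 and normalize $\mu$ to a distribution. Every member then has mass at least $p$.

A member $A'$ fails to be separated from a fixed member $A$ only if $\mu(A\cap A')>k/2$. The fraction of such $A'$, including $A$ itself, is at most $2^{16k}\kappa^{-k/2}\le\kappa^{-k/4}$. Greedy selection gives $N(p)\ge\kappa^{k/4}=M^{1/256}$. ∎

Write $\mathcal C_Q(p)=\{gh:g\in\mathcal G,\ h\in\mathcal H,\ Q(g)\le p\}$. This class contains the zero function.

**Lemma A.3.** For every $Q$ and all $p,\varepsilon\in(0,1]$, the class $\mathcal C_Q(p)$ splits into at most
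$$\exp\big(C(d+\Lambda(p))\ln^2(e/\varepsilon)\big)$$
parts, within each of which $Q(c\ne c')\le\varepsilon p$. Consequently, its Dudley integral in the metric $\sqrt{Q(c\neq c')}$ is $\lesssim\sqrt{p(d+\Lambda(p))}$.

*Proof.* Put $p_i=2^{-i}p$. We assign a set $U$ to each group $g$ of mass at most $p$. We start with $U=\emptyset$ and maintain $Q(g\setminus U)\le p_i$ after $i$ steps.

Given $i$ and $U$, consider the groups with $p_{i+1}<Q(g\setminus U)\le p_i$. Fix a maximal subfamily that is separated under $Q(\cdot\mid\mathcal X\setminus U)$. It has at most $N(p_{i+1})$ members. By maximality, each group $g$ under consideration has more than half of its mass outside $U$ covered by some member $g'$. Assign $U\cup g'$ to $g$. Groups that already satisfy $Q(g\setminus U)\le p_{i+1}$ keep $U$.

Stop after $I=\lceil\log_2(4/\varepsilon)\rceil$ steps. Then $Q(g\setminus U)\le\varepsilon p/4$ and $Q(U)\le\sum_ip_i\le2p$. By Lemma A.2, the number of possible sets $U$ is at most
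$$\prod_{i<I}(1+N(p_{i+1}))\le\exp(C\Lambda(p)I^2).$$

For each $U$ of positive mass, partition both $\mathcal G$ and $\mathcal H$ by Haussler's bound, at accuracy $\varepsilon/8$ under $Q(\cdot\mid U)$. Two functions $gh$ with the same $U$ and the same two parts disagree on mass at most $\varepsilon p/2$ inside $U$, and at most $\varepsilon p/2$ outside it. The count follows from $v\lesssim\Lambda(p)$. ∎

**Lemma A.4.** For a universal $C$ and every $Q$, we have $\sum_{j\text{ occupied}}\exp(-C\Lambda(2^{-j}))\le1$.

*Proof.* Groups whose scales differ by at least two are separated. If $j$ is the $r$-th smallest occupied scale, Lemma A.2 therefore gives $r\le2N(2^{-j-1})\le\exp(C'\Lambda(2^{-j}))$. With $C=2C'+1$, the sum is at most $e^{-1}\sum_rr^{-2}<1$. ∎

Given $n$ examples, let $Z(p)$ be the largest deviation between the empirical and true means of the functions $\mathbf 1\{c(x)\ne c'(x)\}$ and $yc(x)$, over $c,c'\in\mathcal C_P(p)$. Taking $c'=0$ shows that $Z(p)$ also controls the empirical masses of groups.

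**Lemma A.5.** For any fixed $p$, with probability at least $1-\delta$,
$$Z(p)\lesssim\sqrt{p\psi(p)/n}+\psi(p)/n.$$
The same bound holds with probability at least $1-\delta$ simultaneously for all positive $p\in\{P(g):g\in\mathcal G\}$.

*Proof.* Let $Q$ be the empirical marginal, and put $\hat p=\min\{1,p+Z(p)\}$. Then $\mathcal C_P(p)\subseteq\mathcal C_Q(\hat p)$ and $\Lambda(\hat p)\le\Lambda(p)$. The disagreement indicators can be covered using pairs of parts from Lemma A.3. Symmetrization, Dudley's bound and Jensen's inequality give
$$\mathbb EZ(p)\lesssim\sqrt{(p+\mathbb EZ(p))(d+\Lambda(p))/n}.$$
Solve for $\mathbb EZ(p)$, and apply Talagrand's inequality with $\sigma^2=2p$ and $u=C\Lambda(p)+\ln(1/\delta)$. This proves the first claim, with failure probability $\delta e^{-C\Lambda(p)}$.

For the second claim, apply the first at $p=2^{-j}$ for every scale $j$ occupied under $P$, and sum the failure probabilities by Lemma A.4. ∎

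**Lemma A.6.** Consider a spread system with $k\ge1$ and $\kappa\ge2^{200}$. Let $R\subseteq Y$ contain each $x$ independently with probability at least $\kappa^{-\mu(x)/2}$. With probability at least $3/4$, some $A\in\mathcal F$ satisfies $\mu(A\setminus R)\le k/4$.

*Proof.* We use a weighted form of the argument of Mossel et al. (2022). Put $\lambda=\kappa^{-1/2}$. By monotonicity, assume that the inclusion probabilities equal $\lambda^{\mu(x)}$. Draw $A$ and $A'$ uniformly from $\mathcal F$, independently of each other and of $R$.

The law of $A\cup R$ has density
$$D(S)=\mathbb E_{A'}\big[\mathbf 1\{A'\subseteq S\}\lambda^{-\mu(A')}\big]$$
with respect to the law of $R$. Hence $\Pr[D(A\cup R)\le1/8]\le1/8$.

Let $D_0$ be the contribution to $D(A\cup R)$ from the sets $A'$ with $\mu(A\cap A')>k/4$. Summing over the possible intersections and using the spread property gives
$$
\mathbb ED_0=\mathbb E\big[\mathbf 1\{\mu(A\cap A')>k/4\}\lambda^{-\mu(A\cap A')}\big]\le2^{16k}\kappa^{-k/8}\le1/64.
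$$
So $D(A\cup R)>1/8>D_0$ with probability at least $3/4$. On this event, some $A'\subseteq A\cup R$ has $\mu(A\cap A')\le k/4$, and therefore $\mu(A'\setminus R)\le k/4$. ∎

## B. Proof of Proposition 2.4

We begin with a fact that is also used in Appendix D. Under any measure,
$$\text{the union of all groups of mass at most } q\text{ has mass at most }wq.\tag{5}$$
To see this, cover any finite subset of the union by a minimal family of such groups. Each member of the cover has a point that lies in no other member, so the cover has at most $w$ members. Since $\mathcal X$ is countable, (5) follows.

*Lower bounds.* Giving equal masses to disjoint traces, or doubling masses to nested traces, shows that
$$N(p)\ge\min\{w,\lfloor1/p\rfloor\},\qquad N(p)\ge\min\{\ell,\lfloor\log_2(2/p)\rfloor\}.$$
These inequalities give all the claimed lower bounds.

*Upper bounds.* Case 3 follows from (3), so let $w<\infty$. By (5), the groups of scale $j$ lie in a set of mass at most $w2^{-j}$. Separated groups of that scale disagree on mass at least $2^{-j-2}$. Haussler's bound, applied conditionally on this set, allows at most $\exp(Cv\ln(ew))$ separated groups per scale. At most $\log_2(2/p)$ scales contain masses at least $p$, which proves case 2.

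For case 1, it remains to bound the number of occupied scales. From any finite set of occupied scales, select every other one. This gives groups $g_1,g_2,\dots$, each with more than twice the mass of its predecessor. We can therefore choose $x_i\in g_i\setminus\bigcup_{j<i}g_j$.

Color each pair $j<i$ according to whether $x_j\in g_i$. A monochromatic set of indices gives either nested or disjoint traces on the corresponding points. Ramsey's theorem bounds the length of the sequence in terms of $w$ and $\ell$.

*Hierarchies.* Consider a separated family with masses at least $p$. Its minimal members are disjoint, so there are at most $\min\{w,1/p\}$ of them. The members containing a given minimal one form a chain whose masses at least double at each step. Thus
$$N(p)\le\min\{w,1/p\}\cdot\min\{\ell,\log_2(2/p)\},$$
which proves (1). ∎

## C. Proof of Theorem 3.1

We allow failure probability $4\delta$, since rescaling $\delta$ changes $\psi$ by at most a constant factor.

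**The weights stay bounded.** By Lemma A.3,
$$|T_{j,i}\times T_{j,i-1}|\le\exp\big(C(i+1)^2(d+\Lambda(2^{-j}))\big).$$
Summing over $i$ and $s$, and then over $j$ by Lemma A.4, gives $\sum_e\pi_e\le1$ for large $C_1$.

We have $|\phi_c-\phi_{c'}|\le2\cdot\mathbf 1\{c\ne c'\}$. Thus $|\xi_{e,t}|\le\mathbf 1\{c(x_t)\ne c'(x_t)\}$, and the weights stay positive. In each case of step 3,
$$(y-b_t(x))K_t(x,f_t(x))\le0\qquad\text{for both labels }y.$$
The total weight therefore never increases, so $\prod_t(1+\eta_e\xi_{e,t})\le1/\pi_e$ for every test.

**Each test is passed in the population.** Define
$$\Phi(c)=\frac1n\sum_t\mathbb E_{(x,y)\sim\mathcal D}\big[(y-b_t(x))\,\phi_c(x,f_t(x))\big].$$
Then $\Phi(0)=0$ and $|\Phi(c)-\Phi(c')|\le4P(c\ne c')$. Step 3 also ensures that $b_t(h-f_t)\le0$ pointwise for every $h$. By (2),
$$2P(g)\big(L(\bar f\mid g)-L(h\mid g)\big)\le\Phi(gh).\tag{6}$$

Condition on the first sample and fix a test $e$ with pair $(c,c')$. Let $m_t$ be the conditional mean of $\xi_{e,t}$ given the past, so that $\sum_tm_t=n(\Phi(c)-\Phi(c'))/4$. Since $1/(1+u)\le1-u+2u^2$ for $|u|\le1/2$, the product
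$$\prod_t\frac{\exp\big(\eta_em_t-2\eta_e^2P(c\ne c')\big)}{1+\eta_e\xi_{e,t}}$$
has mean at most one. It exceeds $1/(\delta\pi_e)$ with probability at most $\delta\pi_e$. Hence, with probability at least $1-\delta$, every retained test satisfies
$$
\frac{\Phi(c)-\Phi(c')}4\le2\eta_eP(c\ne c')+\frac{\ln(1/(\delta\pi_e^2))}{n\eta_e}.\tag{7}
$$

**Chaining.** Assume (7), and assume the simultaneous event of Lemma A.5 for the first sample. Fix $g$ and $h$, and put $p=P(g)$ and $\rho=\sqrt{p\psi(p)/n}$. We may suppose that $np\ge C_2\psi(p)$ for a large constant $C_2$, since otherwise the claim is trivial.

Every group mass $p'\ge p$ then satisfies $Z(p')\le p'/2$. So the empirical scale $j$ of $g$ satisfies $p/2\le2^{-j}\le3p$, and every group of empirical scale $j$ has true mass at most $6p$. For $c,c'\in\mathcal C_j\cup\{0\}$, apply Lemma A.5 at the largest of $p$ and the masses of their two groups. This gives
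$$P(c\ne c')\le Q(c\ne c')+C\rho.\tag{8}$$

Let $I$ be the least integer with $2^{-I}p\le\rho$. For $0\le i\le I$, let $c_i\in T_{j,i}$ represent the part containing $gh$, and put $c_{-1}=0$. By (8),
$$P(c_i\ne c_{i-1})\lesssim2^{-i}p,\qquad P(gh\ne c_I)\lesssim\rho.$$

Consider the test for $(c_i,c_{i-1})$ with $s=\lceil\ln(1/\delta)\rceil$. Lemma A.2 gives $a_e\asymp\psi(p)$, so
$$\eta_e^2\asymp\frac{2^i\psi(p)}{np}\lesssim\sqrt{\frac{\psi(p)}{np}}\le C_2^{-1/2}.$$
The test is therefore retained. Inequality (7) yields $\Phi(c_i)-\Phi(c_{i-1})\lesssim(i+1)^22^{-i/2}\rho$. Summing over $i$ and adding $\Phi(gh)-\Phi(c_I)\lesssim\rho$ gives $\Phi(gh)\lesssim\rho$. By (6), the predictor $\bar f$ satisfies the bound of the theorem.

**Rounding.** The Poisson count exceeds $n$ with probability at most $e^{-n/6}$. Either this is at most $\delta$ or the theorem is trivial. We may therefore analyze an unlimited third sample. Conditionally on $\bar f$, the values $f(x)$ are then independent.

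Put $\theta(x)=\mathbb E[y\mid x]$ and $\Gamma_x=P(x)\theta(x)(f(x)-\bar f(x))$. Then
$$2P(g)\big(L(f\mid g)-L(\bar f\mid g)\big)=-\sum_{x\in g}\Gamma_x.\tag{9}$$
We construct independent centered variables $\zeta_x\le\Gamma_x$ that are subgaussian with variance proxy $O(P(x)/n)$. If $P(x)=0$ or $\theta(x)=0$, take $\zeta_x=0$. By symmetry, it suffices to treat $\theta=\theta(x)>0$.

Write $\alpha=(1+\bar f(x))/2$, $\beta=\Pr[f(x)=1]$ and $u=nP(x)\theta^2$. The variable $U_x$ is uniform when the labels are fair, and it decreases with $B_x$. Hence $\beta\ge\alpha$. The inequalities of Markov and Hoeffding give
$$\alpha(1-\beta)\le\mathbb EU_x\le\mathbb E\,e^{-n_x\theta^2/8}\le e^{-u/32}.$$

If $\alpha=0$, take $\zeta_x=0$. Otherwise, define
$$
\zeta_x=2P(x)\theta\cdot\begin{cases}-\alpha&\text{if }f(x)=-1,\\ \alpha(1-\beta)/\beta&\text{if }f(x)=+1.\end{cases}
$$
This variable is centered, and $\zeta_x\le\Gamma_x$ because $\beta\ge\alpha$. It satisfies $|\zeta_x|\le2P(x)\theta$ and
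$$\mathbb E\zeta_x^2=(2P(x)\theta)^2\,\alpha^2(1-\beta)/\beta\le(2P(x)\theta)^2e^{-u/32}.$$
For every $m\ge2$, it follows that
$$\mathbb E|\zeta_x|^m\le(4P(x)/n)^{m/2}\,u^{m/2}e^{-u/32}\le(64mP(x)/n)^{m/2}.$$
This is the required subgaussian bound.

The process $g\mapsto\sum_{x\in g}\zeta_x$ thus has subgaussian increments in the metric $C\sqrt{P(g\triangle g')/n}$. Apply Dudley's tail bound and Lemma A.3 at each occupied scale, and sum the failure probabilities by Lemma A.4. With probability at least $1-\delta$,
$$\Big|\sum_{x\in g}\zeta_x\Big|\lesssim\sqrt{P(g)\psi(P(g))/n}\qquad\text{for all }g.$$
Together with (9), this proves the theorem. ∎

## D. Proofs of Corollary 3.2 and Theorem 3.3

**Proof of Corollary 3.2.** Let $Q$ be the empirical marginal, and let $L_S$ denote empirical conditional risk. We first show that
$$|L_S(h\mid g)-L(h\mid g)|\le\epsilon_n(g)/2\qquad\text{for all }h\text{ and all }g\text{ with }n_g\ge1.\tag{10}$$
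Let $p_*$ be the smallest power of $1/2$ with $np_*\ge C_2\psi(p_*)$. If there is none, all margins exceed $2$ and the corollary is trivial. Otherwise, assume both events of Lemma A.5, the first at $p_*$, each with failure probability $\delta/2$.

If $P(g)\le p_*$, then $Q(g)\le2p_*$. The minimality of $p_*$ and Lemma A.2 give $n_g\lesssim\psi(Q(g))$ and $nP(g)\lesssim\psi(P(g))$. Both (10) and the bound of Theorem 3.1 are then trivial.

If $P(g)>p_*$, then $Q(g)\asymp P(g)$, and the left side of (10) is at most $Z(P(g))/Q(g)$. Lemmas A.2 and A.5 give (10) and show that $\epsilon_n(g)$ has the order stated in Theorem 3.1.

The rest is the argument of Deng and Hsu (2024). Immediately after $g$ is visited, its hypothesis has empirical excess risk at most $\epsilon_n(g)$, and hence true excess risk at most $2\epsilon_n(g)$. Every later switch occurs on a group that is inside $g$ or disjoint from it. By (10), a switch never increases the true risk on the group where it occurs, so the guarantee for $g$ persists. ∎

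**Proof of Theorem 3.3.** Algorithm 1 does not depend on $\delta$. Integrating its tail bound shows that, with any number $n\ge0$ of examples,
$$\mathbb E\,\mathcal E(f\mid g)\lesssim\sqrt{\frac{d+\Lambda(P(g))}{(n+1)P(g)}}.\tag{11}$$
This settles the case $w=\infty$. Assume from now on that $w<\infty$, and also that $np\ge1$, since the claim is otherwise trivial.

*The learner.* Use two samples of size $n$, and let $Q$ be the empirical marginal of the first. Put $W=w+1$ and $\tau_j=W^{-j}$. Let $J\ge0$ be least with $\tau_J\le1/n$, and let $E_j$ be the union of all groups with empirical mass at most $\tau_j$.

The shells $S_j=E_j\setminus E_{j+1}$ for $0\le j<J$, together with $S_J=E_J$, partition $\mathcal X$. Run Algorithm 1 on each shell, using the examples of the second sample that fall there.

*Masses of the shells.* Adjoin a fresh point to the first sample. If it lies in $E_j$, then it lies in a group containing at most $n\tau_j+1$ of the $n+1$ points. By (5) and exchangeability, $m_j=P(S_j)$ satisfies
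$$\mathbb Em_j\le W(\tau_j+1/n).\tag{12}$$

*Excess risk.* Put $a_j=P(g\cap S_j)$. Summing over the shells with $a_j>0$, we have
$$p\,\mathcal E(f\mid g)\le\sum_ja_j\,\mathcal E(f\mid g\cap S_j).$$
Condition on the first sample. The number $n_j$ of examples in $S_j$ satisfies $\mathbb E[1/(n_j+1)]\le1/(nm_j)$. By (11) and Lemma A.2, the $j$-th term has conditional mean
$$
\lesssim\sqrt{\frac{a_j(d+\Lambda(a_j/m_j))}n}\lesssim\sqrt{\frac{d+\Lambda(p_w)}n}\,\sqrt{b_j},\qquad\text{where }b_j=a_j+p_wm_j.
$$
By Cauchy–Schwarz, it remains to prove that
$$\sum_j\sqrt{\Pr[a_j>0]\;\mathbb Eb_j}\lesssim\sqrt p.\tag{13}$$

We have $b_j\le\min\{2p+W^{-2}m_j,\ 2m_j\}$. Inequality (12) gives $\mathbb Eb_J\le3p$ and, for $j<J$,
$$\mathbb Eb_j\le\min\{2p+2\tau_{j+1},\ 4\tau_{j-1}\}.$$
For $j<J$, the event $a_j>0$ requires $Q(g)>\tau_{j+1}$. Its probability is at most $\mathbb E[Q(g)^2]/\tau_{j+1}^2\le2p^2/\tau_{j+1}^2$.

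The terms of (13) with $\tau_{j+1}\ge p$ are therefore $O(p/\sqrt{\tau_{j+1}})$. Those with $j<J$ and $\tau_{j-1}\le p$ are $O(\sqrt{\tau_{j-1}})$. Both geometric series sum to $O(\sqrt p)$. At most three terms remain, and each is $O(\sqrt p)$. ∎

## E. Proofs of the lower bounds

Multiplying labels, hypotheses and predictions by $h_0(x)$, we may assume that $\mathcal H$ contains both constant classifiers.

### E.1 Proof of Theorem 4.1

**A coupling.** Fix a marginal $P$, disjoint cells $X_1,\dots,X_J$ and numbers $\Delta_j\in(0,1]$. Let $\Delta(x)=\Delta_j$ on $X_j$, and let $\Delta(x)=0$ outside the cells. Draw uniform signs $\sigma_j$. Under $\mathcal D_\sigma$, the mean label is $\sigma_j\Delta_j$ on $X_j$ and zero elsewhere.

Draw a $\mathrm{Poisson}(2n)$ number of examples and give the first $n$ to the learner. There are too few examples with probability at most $e^{-n/4}\le\delta$, in which case we set $f=0$.

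The data in different cells are independent. The two possible laws of the data in cell $j$ have Hellinger affinity
$$\exp\Big(-2nP(X_j)\big(1-\sqrt{1-\Delta_j^2}\big)\Big).$$
The overlap of two laws is at least half their squared affinity. These two laws therefore share a mixture component of weight
$$\rho_j=\tfrac12\exp(-4nP(X_j)\Delta_j^2).$$

Let $V$ be the set of cells whose data come from the shared component. It contains cell $j$ with probability $\rho_j$, independently across cells and independently of $\sigma$. Let $\sigma'$ be $\sigma$ with its signs on $V$ reversed. Then $(f,V,\sigma)$ and $(f,V,\sigma')$ have the same law.

Write
$$R(g)=P(g)\big(\mathcal E_\sigma(f\mid g)+\mathcal E_{\sigma'}(f\mid g)\big).$$
Suppose that, with probability greater than $4\delta$, some group of mass at least $p$ satisfies
$$R(g)\gtrsim\sqrt{tP(g)/n}.\tag{14}$$
One of the two excess risks is then $\gtrsim\sqrt{t/(nP(g))}$. By symmetry, such a failure occurs under $\sigma$ with probability greater than $2\delta$. Removing the event of too few examples and fixing a suitable $\sigma$ proves the theorem with $t$ in place of $\psi(p)$.

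Let $V^+$ be the union of the cells in $V$ with $\sigma_j=+1$. Compare $f$ with the constant $+1$ under $\sigma$, and with the constant $-1$ under $\sigma'$. The two pointwise excess risks sum to $\Delta(x)$ on $V^+$, and to at least $-\Delta(x)$ elsewhere. Thus
$$R(g)\ge\mathbb E_{x\sim P}\big[\Delta(x)\big(\mathbf 1_{g\cap V^+}(x)-\mathbf 1_{g\setminus V^+}(x)\big)\big].\tag{15}$$

We now establish (14) for $t=\ln(1/\delta)$, $d$, $v$ and $\Lambda(p)$. Choosing the largest of these proves the theorem. In every case, the assumption $n\ge C\psi(p)/p$ ensures that $\Delta_j\le1$.

**The term $\ln(1/\delta)$.** Use the single cell $\mathcal X$ with $\Delta^2=\ln(1/\delta)/(16n)$. Then $V^+=\mathcal X$ with probability $\delta^{1/4}/4>4\delta$, and (15) applies with $g=\mathcal X$. This also covers every $t$ bounded by a universal constant, so below we assume that $t$ is large.

**The term $d$.** Take $P$ uniform on $d$ points shattered by $\mathcal H$. Use singleton cells and $\Delta^2=d/(8n)$, so that $\rho_j\ge0.3$. With probability at least $1/2$, the set $V$ contains at least a quarter of the points. Comparison with hypotheses matching $\sigma$ and $\sigma'$ gives $R(\mathcal X)\ge\Delta/4$.

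**The term $v$.** Use the same construction on $v$ points shattered by $\mathcal G$, with $\Delta^2=v/(8n)$. With probability at least $1/2$, we have $P(V^+)\ge1/8$. Apply (15) to a group whose trace is $V^+$.

**The term $\Lambda(p)$.** By the previous case, we may assume that $\Lambda(p)/v$ exceeds a large constant. Take $N=N(p)$ separated groups with masses at least $p$ under some $Q$. Sort them by mass into consecutive bands of ratio $3/2$. Either at least $\sqrt N$ bands are nonempty, or one band contains at least $\sqrt N$ groups.

*Many bands.* Select every thirteenth nonempty band. This gives groups $g_1,\dots,g_J$ with $J\ge\sqrt N/13$ and with masses satisfying $p_{j+1}\le p_j/100$. Take
$$P=Q,\qquad X_j=g_j\setminus\bigcup_{i>j}g_i,\qquad\Delta_j^2=\frac{\ln J}{8np_j}.$$
Then $P(X_j)\ge0.98p_j$ and $\rho_j\ge1/(2\sqrt J)$. With probability at least $1/2$, some cell $X_j$ lies in $V^+$. Since $g_j\subseteq\bigcup_{i\ge j}X_i$, inequality (15) gives
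$$
R(g_j)\ge0.98\,\Delta_jp_j-\sum_{i>j}\Delta_ip_i\ge\big(0.98-\tfrac19\big)\sqrt{\frac{p_j\ln J}{8n}}.
$$
This is (14), because $\ln J\gtrsim\Lambda(p)$.

*One band.* Apply Lemma A.1 to its $M\ge\sqrt N$ groups, with $q\ge p$ equal to their smallest mass. Take $P=\mu/\mu(Y)$, singleton cells, and $\Delta^2=\mu(Y)\ln\kappa/(16n)$.

Each $x\in Y$ lies in $V^+$ independently with probability $\frac14\kappa^{-\mu(x)/4}\ge\kappa^{-\mu(x)/2}$. By Lemma A.6, with probability at least $3/4$, some $A\in\mathcal F$ has at least three quarters of its mass in $V^+$. A group $g$ with trace $A$ has $P(g)\ge p$, and (15) gives $R(g)\ge\Delta P(g)/2$. Finally,
$$nP(g)\Delta^2=\frac{\mu(A)\ln\kappa}{16}\ge\frac{\ln M}{1024}\gtrsim\Lambda(p).$$
This proves (14) and completes the proof. ∎

### E.2 Proof of Theorem 4.2

Choose points $x_1,\dots,x_m$ on which every singleton is a trace, and let $P$ be uniform on them. Put $\Delta^2=m\ln m/(32n)$. Under $\mathcal D_0$, the mean label is $\Delta$ at every point. Under $\mathcal D_j$, it is changed to $-\Delta$ at $x_j$ only. Let $u_j=(1-f(x_j))/2\in[0,1]$.

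Under $\mathcal D_0$, the excess risk on $\mathcal X$ is $\frac\Delta m\sum_ju_j$. If its mean is at least $\Delta m^{-1/4}/4$, the first alternative holds. Otherwise, some $j$ has $\mathbb E_0u_j\le m^{-1/4}/4$.

The likelihood ratio of the sample under $\mathcal D_j$ to that under $\mathcal D_0$ has second moment
$$\Big(1+\frac{4\Delta^2}{m(1-\Delta^2)}\Big)^n\le e^{8n\Delta^2/m}=m^{1/4}.$$
Cauchy–Schwarz gives $\mathbb E_ju_j\le1/2$. Under $\mathcal D_j$, a group with trace $\{x_j\}$ therefore has expected excess risk $\Delta(1-\mathbb E_ju_j)\ge\Delta/2$. This is the second alternative. ∎

### E.3 Proof of Corollary 4.3

Part 1 combines Theorems 3.1 and 4.1.

For the expected price, apply Theorem 4.2 with $m=\min\{w,\lfloor1/p\rfloor\}$ whenever $m\ge2$. Either alternative forces a price $\gtrsim\ln m$. The first two constructions in Appendix E.1, with $\delta=1/100$, force a price $\gtrsim d$, because they concern the fixed group $\mathcal X$ and its excess risk there is nonnegative. Theorem 3.3 and (1) give the matching upper bound in part 2. Proposition 2.4, combined with these bounds and Theorem 3.3, gives part 3.

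Finally, suppose that $v=\infty$. Take $P$ uniform on $4n$ shattered points and arrange them in pairs. Give each pair opposite deterministic labels in an independent random order. The sample misses at least half the pairs, so for some labeling the expected risk is at least $1/4$. The positive points and the negative points are traces of two groups of mass $1/2$, and a constant classifier is perfect on each. One of these groups therefore has expected excess risk at least $1/4$. ∎
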